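# Testing Differential Ising Networks without Sparsity: A Gumbel Limit and the Sharp Detection Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Two microbial communities can be compared by testing whether their presence–absence patterns follow the same Ising model. The existing extreme value theory for this problem requires both networks to be sparse and accurately estimated. We construct a maximum-type statistic whose Gumbel null limit needs no estimate of either network. The limit holds when $\log p=o(n^{1/3})$ for all interaction matrices of bounded spectral norm, including dense spin glasses at any fixed temperature. If $p$ is superpolynomial in $n$, it also holds for every Ising model with nondegenerate edgewise information. The test detects a standardized change of $(2+\epsilon)(\log p)^{1/2}$, and the constant 2 is minimax sharp. For dense networks this guarantee allows $o\{(n/\log p)^{1/2}\}$ changed edges, an order that cannot be enlarged.

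## 1 Introduction

Microbial taxa that compete for common resources or respond to a common host may all be weakly coupled. Their interaction network can then be dense, even if a disease alters only a few interactions. A test for differential networks should remain calibrated in this situation.

Code the presence or absence of $p$ taxa as $x\in\{-1,1\}^p$. Under condition $k=1,2$ we observe $n_k$ independent draws from the Ising model
$$
P_k(x)\propto\exp\Big(\sum_{r<t}\theta_{rt,k}x_rx_t\Big), \tag{1}
$$
where $\Theta_k=(\theta_{rt,k})$ is symmetric with zero diagonal. The two samples are independent. With $\Delta=\Theta_1-\Theta_2$, the problem is to test
$$
H_0:\Delta=0\quad\text{against}\quad H_1:\Delta\ne0. \tag{2}
$$

Our starting point is the 2017 manuscript *Testing Differential Microbial Networks based on the Ising Graphical Models*, cited below as TDMN; see also Cai et al. (2019). Extending the Gaussian theory of Xia et al. (2015), TDMN maximizes standardized differences of de-biased node-wise estimators. Its main theorem is a Gumbel null limit. That theorem assumes $\log p=o(n_k^{1/5})$, bounds on the Fisher information, few strong edges per node, and exponential moments of the local fields. It also needs initial estimators whose accuracy corresponds to degree $o\{n_k^{1/2}/(\log p)^{3/2}\}$. The test is shown to detect a standardized change of $4(\log p)^{1/2}$, and the accompanying lower bound has an unspecified constant.

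With a different statistic, we improve these results in three ways.

1. The Gumbel limit holds for $\log p=o(n_k^{1/3})$, without the assumptions on strong edges, local fields or initial estimators. The information bounds are weakened as well (Theorem 2.1).
2. The constant 4 is lowered to 2. This holds for dense networks that differ in $o\{(n_k/\log p)^{1/2}\}$ edges (Theorem 2.2). It also holds for arbitrary differences when the networks can be estimated, with less accuracy than TDMN requires (Theorem 2.3).
3. Neither the constant 2 nor the order $(n_k/\log p)^{1/2}$ can be improved (Theorem 2.4).

The closest later work is Kim et al. (2021), who allow dense Markov networks and bootstrap a de-biased density ratio estimator. They need accurate estimates of the rows of an inverse Hessian, which they obtain from exact or approximate sparsity of those rows. We impose no such condition. Zhu and Bradic (2016) compare dense linear regressions by fitting the nuisance part on combined data, an idea that we also use. Daskalakis et al. (2019) and Gangrade et al. (2020) test Ising models separated in symmetrized Kullback–Leibler divergence and in graph structure, respectively.

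### 1.1 Organization of the paper

Section 2 gives the procedure, its null distribution and its power. Appendix A contains the proofs.

## 2 Global Testing of Differential Networks

Let $\mathcal A$ be the set of the $q=p(p-1)/2$ pairs $e=(r,t)$ with $r<t$, ordered lexicographically, and write $x_e=x_rx_t$. Put $\|\Delta\|_1=\sum_{e}|\Delta_e|$, and let $\|\Delta\|_0$ count the pairs with $\Delta_e\neq0$. Define
$$
N=n_1+n_2,\qquad \gamma=n_1/N,\qquad n=n_1n_2/N,\qquad \lambda=(\log p/N)^{1/2}.
$$
For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. A vector is centered if its entries sum to zero. We set $0/0=0$.

Throughout, $N,p\to\infty$ and $n_1\asymp n_2$. The results hold along every sequence of models satisfying their hypotheses, and are uniform in that sense.

### 2.1 The testing procedure

Consider one Ising model $P$ with matrix $\Theta$. For $e=(r,t)$, write a configuration as $(a,b,z)$, where $a=x_r$, $b=x_t$ and $z$ collects the other coordinates. Let $A_r=\sum_{j\ne r,t}\theta_{rj}x_j$, define $A_t$ likewise, and put $\mu=\tanh A_r$ and $\nu=\tanh A_t$. The oracle score and its information are
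$$
\psi_e(x)=\frac{4x_e/P(x)}{\sum_{a,b}1/P(a,b,z)}
=\frac{(x_r-\mu)(x_t-\nu)\exp(-\theta_ex_e)}{\cosh\theta_e-\mu\nu\sinh\theta_e},
\qquad F_e=\mathbb E\psi_e^2. \tag{3}
$$
This is the score that TDMN takes from Ren et al. (2016). Its second form is the doubly robust odds ratio score; see Tchetgen Tchetgen et al. (2010). We measure signals on the scale used in TDMN:
$$
D_e=\frac{|\Delta_e|}{\{1/(n_1F_{e,1})+1/(n_2F_{e,2})\}^{1/2}}.
$$

For a dense network we do not try to estimate $\psi_e$. We look for weights with the same orthogonality properties in the sample. Pool the observations in random order as $Z^{(1)},\dots,Z^{(N)}$, and let $G_i\in\{0,1\}$ indicate membership in the first sample. The difference between the two sample means of $v\in\mathbb R^N$ is
$$
\Gamma(v)=n^{-1}\sum_{i=1}^Nv_i(G_i-\gamma).
$$
Write $Z_f=(Z_f^{(i)})_{i\le N}$ for $f\in\mathcal A$. Given a tuning parameter $B\ge8$, let
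$$
\mathcal C_e=\Big\{v\text{ centered}:\ \|v\|_\infty\le B,\ \max_{f\in\mathcal A}|\langle v,Z_f\rangle-I(f=e)|\le5B\lambda\Big\}. \tag{4}
$$

Weights chosen separately for different pairs may be strongly correlated, so we choose them in sequence. With $\eta=3B^2\lambda+(\log p)^{-2}$ and $\kappa=(\log p)^{-9}$, set
$$
v_e=\mathop{\arg\min}_{v\in\mathcal C_e}\Big\{\|v\|^2+\kappa\sum_{f<e}\big(|\langle v,v_f\rangle|-\eta\big)_+\Big\},
\qquad W_e=\frac{n^{1/2}\Gamma(v_e)}{\|v_e\|}. \tag{5}
$$
Let $v_e^\circ$ be the element of $\mathcal C_e$ of smallest norm. If $\mathcal C_e$ is empty, set $v_e=v_e^\circ=0$.

To reach the sharp constant at every pair, we add a term that vanishes with high probability under $H_0$. Let $\mathcal V$ consist of the vectors $v_e^\circ$ and $Z_e$ for $e\in\mathcal A$, and put
$$
T(v)=\frac{n^{1/2}|\Gamma(v)|}{\|v\|+\lambda^{1/2}\|v\|_\infty},\qquad U=\max_{v\in\mathcal V}T(v)^2. \tag{6}
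$$

An optional *pilot step* enlarges $\mathcal V$. Only Theorem 2.3 needs it, and the other results hold with or without it. Before pooling, set aside $o(n_k)$ observations from each sample, and let $n_k$ denote the remaining sizes. From the pilot data compute any node-wise estimates $\hat\theta_{rj,k}$, and put $\hat m_{r,k}(x)=\tanh(\sum_{j\ne r}\hat\theta_{rj,k}x_j)$. Let $\hat\psi_e$ be the second expression in (3), evaluated at the estimates for $k=2$, with $\hat\theta_e=\hat\theta_{rt,2}$. Add to $\mathcal V$ the evaluations on the pooled sample of
$$
\hat\psi_e,\qquad \hat\psi_e^2,\qquad \xi_r=\{x_r-(\hat m_{r,1}+\hat m_{r,2})/2\}(\hat m_{r,1}-\hat m_{r,2})
$$
for all $e$ and $r$. In either version, $|\mathcal V|\le2p^2$.

**Algorithm 1** (Global testing)

1. Compute $W_e$ for $e\in\mathcal A$ by (5), and $U$ by (6).
2. Set $M_{n,p}=\max_eW_e^2+U\,I(U>4\log p+\log\log p)$.
3. Let $\Lambda(y)=(8\pi)^{-1/2}\exp(-y/2)$, and let $y_\alpha$ solve $\exp\{-\Lambda(y_\alpha)\}=1-\alpha$. Reject when $\Psi_\alpha=I(M_{n,p}\ge4\log p-\log\log p+y_\alpha)$ equals one.

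*Remark 1.* The weights solve $2q$ convex quadratic programs of polynomial size. They do not use the labels $G_i$. Minimum-norm weights under constraints like (4) are due to Javanmard and Montanari (2014), following Zhang and Zhang (2014). The second term of $M_{n,p}$ applies the power enhancement principle of Fan et al. (2015). The new ingredient in the null theory is the sequential penalty in (5) and its analysis.

### 2.2 Limiting null distribution

Under $H_0$, write $\Theta$ for the common matrix and put $K=\min\{N,\ 1+\max_r\sum_t\theta_{rt}^2\}$. The parameter $B$ may be constant or may grow. Our conditions are the following.

**(C1).** $B^4(\log p)^3=o(N)$ and $B^2=o(\log p)$.

**(C2).** All but $o(q)$ pairs satisfy $F_e\ge8/B$.

**(C3).** $B^2\log(K\log p)=o(\log p)$.

For constant $B$, (C1) says $\log p=o(N^{1/3})$ and (C3) says $K=p^{o(1)}$. No condition limits the number of edges or involves an estimator.

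**Theorem 2.1.** *(a) Under $H_0$ and (C1)–(C3), for every $y\in\mathbb R$,*
$$
\mathrm{pr}(M_{n,p}-4\log p+\log\log p\le y)\to\exp\{-(8\pi)^{-1/2}\exp(-y/2)\}. \tag{7}
$$
*(b) Under (C1) alone, if the two samples have any common distribution on $\{-1,1\}^p$, then $\limsup\mathrm{pr}(\Psi_\alpha=1)\le-\log(1-\alpha)$.*

To compare hypotheses, let $h_r=\sum_j\theta_{rj}X_j$ and $Q_r=\mathbb E[\operatorname{sech}^2(h_r)X_{-r}X_{-r}^{T}]$. Assumption (A1) of TDMN includes $\min_eF_e\ge c^*>0$ and two-sided bounds on the eigenvalues of every $Q_r$.

**Corollary 2.1.** *Under $H_0$ and $\log p=o(N^{1/3})$, the limit (7) holds in each of the following cases.*

*(i) $\min_eF_e\ge c^*$, the smallest eigenvalues of the $Q_r$ are bounded away from zero, and $B\ge8/c^*$ is fixed.*

*(ii) The spectral norm of $\Theta$ is bounded, and $B\to\infty$ subject to (C1) and $B^2\log\log p=o(\log p)$.*

*(iii) $\min_eF_e\ge c^*$, $\log N=o(\log p)$, and $B\ge8/c^*$ is fixed.*

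Case (i) uses only part of (A1), so it contains every null model allowed in TDMN. Case (ii) includes all models with bounded absolute row sums. With probability tending to one over the couplings, it also includes the Sherrington–Kirkpatrick model at any fixed temperature.

*Remark 2.* The proof shows that (4) has feasible points, unknown to the statistician, of which only a few can be correlated with any one bounded vector. Their total penalty in (5) is therefore small, whatever weights were chosen earlier. By optimality, the computed weights have a small total penalty too. In case (iii), the feasible points come from smoothing the oracle scores by Glauber dynamics.

### 2.3 Asymptotic power

The first power result assumes nothing about the individual networks except nondegenerate information at one pair.

**Theorem 2.2.** *Fix $\epsilon,c^*>0$, and assume (C1) with $B\ge8/c^*$. There is a constant $C$, depending only on the bounds for $n_1/n_2$, such that $\mathrm{pr}(\Psi_\alpha=1)\to1$ whenever some pair $e$ satisfies $\min_kF_{e,k}\ge c^*$ and*
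$$
D_e\ge(2+\epsilon+CB\|\Delta\|_1)(\log p)^{1/2}. \tag{8}
$$
*In particular, for fixed $B$ and $\min_{e,k}F_{e,k}\ge c^*$, it suffices that*
$$
\max_eD_e\ge(2+\epsilon)(\log p)^{1/2},\qquad\|\Delta\|_0=o\{(N/\log p)^{1/2}\}.
$$

If the networks can be estimated, any number of edges may change. Let $m_{r,k}=\mathbb E_k(X_r\mid X_{-r})$.

**Theorem 2.3.** *Fix $\epsilon,c^*>0$, assume (C1), and use the pilot step. Suppose that*
$$
\max_{r,k}\mathbb E_k(\hat m_{r,k}-m_{r,k})^2=o_{\rm p}(\lambda), \tag{9}
$$
*where the expectation is over a new observation. If some pair has $\min_kF_{e,k}\ge c^*$ and $D_e\ge(2+\epsilon)(\log p)^{1/2}$, then $\mathrm{pr}(\Psi_\alpha=1)\to1$.*

*Remark 3.* We have $|\tanh(h+u)-\tanh h|\le\exp(2|u|)\operatorname{sech}^2(h)|u|$. Under (A1), condition (9) therefore follows from maximal node-wise $\ell_1$ error $O_{\rm p}(1)$ and squared $\ell_2$ error $o_{\rm p}(\lambda)$. TDMN requires $o_{\rm p}(1/\log p)$ and $o_{\rm p}(\lambda/\log p)$ of its full-sample estimators. At degree $d$, the usual lasso rates are $d\lambda$ and $d\lambda^2$. With these rates and a pilot fraction that vanishes slowly enough, (9) allows $d=o\{(N/\log p)^{1/2}\}$.

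The last theorem shows that these guarantees are sharp.

**Theorem 2.4.** *Suppose $\lambda\to0$. Fix $0<c<2$, and let the integers $s$ satisfy $0\le s\le p^{1/3}$ and $s\lambda^2\to0$. There is a finite set $\mathcal N$ of alternatives, in each of which both networks have degree at most $s+1$, $\|\Delta\|_0=2s+1$, $\|\Delta\|_1\le s\lambda+O(\lambda)$, $\min_{e,k}F_{e,k}=1-o(1)$, and*
$$
\max_eD_e\ge\{1-o(1)\}\big[c+\{\gamma(1-\gamma)\}^{1/2}s\lambda/16\big](\log p)^{1/2}.
$$
*Every test whose size at $\Theta_1=\Theta_2=0$ is at most $\alpha+o(1)$ has minimum power at most $\alpha+o(1)$ over $\mathcal N$.*

*Remark 4.* Taking $s=0$ shows that 2 is the minimax constant. If $p\ge N^{3/2}$, take $s\sim a/\lambda$ for any fixed $a>0$, and $c$ close to 2. Then no test attains the constant 2. Hence the sparsity orders in Theorem 2.2 and Remark 3 cannot be relaxed from $o$ to $O$, and a term proportional to $\|\Delta\|_1$ is needed in (8). These are worst-case statements. We do not claim optimality near each individual null model.

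## References

Cai, T. T., Li, H., Ma, J. and Xia, Y. (2019). Differential Markov random field analysis with an application to detecting differential microbial community networks. *Biometrika*, 106, 401–416.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.*, 108, 265–277.

Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. *IEEE Trans. Inform. Theory*, 65, 6829–6852.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83, 1497–1541.

Gangrade, A., Nazer, B. and Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 361–374.

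Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2869–2909.

Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Statist. Soc. B*, 83, 939–962.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 43, 991–1026.

Ren, Z., Zhang, C.-H. and Zhou, H. H. (2016). Asymptotic normality in estimation of large Ising graphical model. Preprint, as cited in TDMN.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97, 171–180.

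TDMN (2017). Testing differential microbial networks based on the Ising graphical models. Manuscript dated January 14, 2017.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika*, 102, 247–266.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74, 535–566.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. B*, 76, 217–242.

Zhu, Y. and Bradic, J. (2016). Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.

## A Technical Details and Proofs

Constants may change from line to line. Condition (C1) implies $B^2\lambda\log p\to0$, and hence $\eta\log p\to0$.

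### A.1 Auxiliary Lemmas

Let $J=\sum_x\{P_1(x)-P_2(x)\}\log\{P_1(x)/P_2(x)\}$ and $w_e(z)=16/\sum_{a,b}P(a,b,z)^{-1}$.

**Lemma A.1.** *For $e=(r,t)$ and every function $g$,*
$$
\mathbb E[\psi_eg]=\frac14\sum_zw_e(z)\sum_{a,b}ab\,g(a,b,z). \tag{10}
$$
*Moreover, $|\psi_e|\le4$, $F_e=\sum_zw_e(z)\le1$ and $\mathbb E[\psi_eX_f]=F_eI(f=e)$. If $g$ is free of $x_r$ or of $x_t$, then $\mathbb E[\psi_eg]=0$. Finally,*
$$
\log(1/F_e)\le2\mathbb E|h_r|+2\mathbb E|h_t|+6|\theta_e|,\qquad |F_{e,1}-F_{e,2}|\le16J^{1/2}. \tag{11}
$$

*Proof.* Definition (3) gives $|\psi_e|\le4$ and $P(x)\psi_e(x)=x_ew_e(z)/4$. This proves (10), and the moment identities follow by substitution. Elementary bounds on a harmonic mean give
$$
4\min_{a,b}P(a,b\mid z)\le\frac{w_e(z)}{P(z)}\le\min\Big\{1,\ 16\min_{a,b}P(a,b\mid z)\Big\}. \tag{12}
$$
In particular $F_e\le1$. The left side is at least $\exp\{-2(|\theta_e|+|A_r|+|A_t|)\}$, so Jensen's inequality yields the first part of (11).

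The map $(y_1,\dots,y_4)\mapsto(\sum_jy_j^{-1})^{-1}$ has partial derivatives in $[0,1]$. Hence $|F_{e,1}-F_{e,2}|\le16\sum_x|P_1(x)-P_2(x)|$, and Pinsker's inequality finishes the proof. □

To check that $F_e$ agrees with equation (16) of TDMN, put $\omega_b=P(X_t=b\mid z)\operatorname{Var}(X_r\mid X_t=b,z)$. That equation defines $\mathbb E\{4/(\omega_1^{-1}+\omega_{-1}^{-1})\}$. Since $\omega_b^{-1}=\sum_a\{4P(a,b\mid z)\}^{-1}$, this equals $\sum_zw_e(z)$.

Under $H_0$, let $\mathcal A_0=\{e:F_e\ge8/B\}$.

**Lemma A.2.** *There are functions $\phi_e$, $e\in\mathcal A_0$, with*
$$
|\phi_e|\le B/2,\quad\mathbb E\phi_e=0,\quad|\mathbb E[\phi_eX_f]-I(f=e)|\le2B/N\quad(f\in\mathcal A),
$$
*such that, for every $S\subset\mathcal A_0$ of size $m$ and all choices of signs,*
$$
\mathbb E\Big|\frac1m\sum_{e\in S}\pm\phi_e\Big|\le C_0BK^{1/2}m^{-1/4}. \tag{13}
$$
*Here $C_0$ is an absolute constant.*

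*Proof.* First suppose $K=1+\max_r\sum_t\theta_{rt}^2$, and take $\phi_e=\psi_e/F_e$. By Lemma A.1, only (13) needs proof.

Fix $f=(l,l')$, and put $c_j=|\theta_{lj}|+|\theta_{l'j}|$ for $j\notin f$. By (3),
$$
\psi_f=4x_f\frac{\exp(-\theta_fx_f-A_lx_l-A_{l'}x_{l'})}{\sum_{a,b}\exp(-\theta_fab-A_la-A_{l'}b)}.
$$
Its first and second derivatives in $(A_l,A_{l'})$ are bounded by absolute constants. Flipping $x_j$ moves $(A_l,A_{l'})$ by at most $2c_j$. Thus (10) bounds $|\mathbb E[\psi_e\psi_f]|$ by $Cc_rc_t$ if $e=(r,t)$ is disjoint from $f$. It gives the bound $Cc_j$ if $j$ is the only vertex of $e$ outside $f$. Consequently
$$
\sum_e(\mathbb E[\psi_e\psi_f])^2\le C\Big(1+\sum_jc_j^2\Big)^2\le CK^2.
$$
By Cauchy–Schwarz, $\sum_{e,f\in S}|\mathbb E[\psi_e\psi_f]|\le CKm^{3/2}$. The second moment of the average in (13) is therefore at most $CB^2Km^{-1/2}$.

Now suppose $K=N$. Let $E_r$ be conditional expectation given $x_{-r}$, which is an orthogonal projection in $L^2(P)$. Put $\mathcal L=\sum_r(\mathrm{Id}-E_r)$ and $\mathcal S=\exp(-\mathcal L/N)$. This self-adjoint Markov operator resamples each coordinate at rate one for time $1/N$. Take $\phi_e=\mathcal S\psi_e/F_e$.

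The sup-norm bound and the zero mean are preserved by $\mathcal S$. The chance that a coordinate of $f$ is resampled is at most $2/N$, so $|\mathcal Sx_f-x_f|\le4/N$. Self-adjointness then gives the bound on $\mathbb E[\phi_eX_f]$.

Let $\mathbb Eg^2\le1$, and let $a_r$ be the $L^2(P)$ norm of $(\mathrm{Id}-E_r)\mathcal Sg$. By the spectral theorem,
$$
\sum_ra_r^2=\mathbb E[(\mathcal Sg)(\mathcal L\mathcal Sg)]\le\sup_{u\ge0}u\exp(-2u/N)\le N.
$$
For $e=(r,t)$, Lemma A.1 gives $E_r\psi_e=E_t\psi_e=0$ and $\mathbb E\psi_e^2\le1$. Hence $|\mathbb E[g\,\mathcal S\psi_e]|\le\min(a_r,a_t)$. By Hölder's inequality,
$$
\frac1m\sum_{e\in S}|\mathbb E[g\phi_e]|\le\frac B8\Big(\frac1m\sum_{r<t}a_r^2a_t^2\Big)^{1/4}\le BN^{1/2}m^{-1/4}.
$$
Taking the supremum over $g$ bounds the $L^2(P)$ norm of the average in (13). □

Let $\tilde\phi_e$ be the vector $(\phi_e(Z^{(i)}))_{i\le N}$ after centering, and set $m=\lceil C_0^4B^8K^2(\log p)^8\rceil$.

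**Lemma A.3.** *Under $H_0$, the following hold with probability tending to one.*

*(a) $\tilde\phi_e\in\mathcal C_e$ for all $e\in\mathcal A_0$.*

*(b) For every centered $u$ with $\|u\|_\infty\le B$, fewer than $m$ pairs $e\in\mathcal A_0$ satisfy $|\langle u,\tilde\phi_e\rangle|>\eta$.*

*Proof.* By Hoeffding's inequality, the sample mean of $\phi_e$ or of $\phi_eX_f$ is within $2B\lambda$ of its expectation, except with probability $2p^{-8}$. A union bound and $2B/N\le B\lambda$ prove (a).

Let $\mathcal H$ be the convex hull of the functions $\pm\phi_e$, and let
$$
\Xi=\sup_{g\in\mathcal H}\Big\{N^{-1}\sum_i|g(Z^{(i)})|-\mathbb E|g|\Big\}.
$$
With independent Rademacher signs $\varepsilon_i$, symmetrization and contraction give
$$
\mathbb E\Xi\le2\,\mathbb E\max_e\Big|N^{-1}\sum_i\varepsilon_i\phi_e(Z^{(i)})\Big|\le B\{2\log(2q)/N\}^{1/2}\le2B\lambda.
$$
Changing one observation changes $\Xi$ by at most $B/(2N)$. The bounded differences inequality gives $\Xi\le3B\lambda$, except with probability $p^{-8}$.

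On this event, suppose that $m$ pairs violate (b) for some $u$. Let $g$ be the average of their $\phi_e$, with the signs of $\langle u,\tilde\phi_e\rangle$. Since $u$ is centered, (13) gives
$$
\eta<N^{-1}\sum_iu_ig(Z^{(i)})\le B(3B\lambda+C_0BK^{1/2}m^{-1/4})\le\eta,
$$
a contradiction. □

Under $H_0$, the label vector $G$ is independent of the pooled and pilot data, and is uniform among binary vectors with sum $n_1$. Let $G'$ have independent Bernoulli$(\gamma)$ entries. The next lemma uses the coupling of Hájek (1960).

**Lemma A.4.** *Assume (C1) and let $G$ be uniform as above. For a finite family of deterministic centered vectors with $\|u\|\le1$, put $S(G)=\max_u|n^{-1/2}\sum_iu_iG_i|$. If $S(G')=O_{\rm p}\{(\log p)^{1/2}\}$, there is a coupling under which $S(G)^2-S(G')^2=o_{\rm p}(1)$.*

*Proof.* Draw a uniform ordering of the indices and an independent $n'\sim\mathrm{Bin}(N,\gamma)$. Let $G$ and $G'$ indicate the first $n_1$ and the first $n'$ indices. They differ at $h=|n'-n_1|=O_{\rm p}(N^{1/2})$ places.

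Condition on $(G,n')$, and let $u$ attain $S(G)$. The differing indices form a simple random sample of size $h$ from the support of $G$ or from its complement. That set has size of order $N$, and $u$ sums over it to $\pm n^{1/2}S(G)$. The sum of $u$ over the differing indices thus has mean at most $Chn^{1/2}S(G)/N$ in absolute value, and variance at most $Ch$. Therefore
$$
S(G')\ge\{1-O_{\rm p}(N^{-1/2})\}S(G)-O_{\rm p}(N^{-1/4}).
$$
Conditioning on $G'$ gives the same inequality with the roles exchanged. So $S(G)-S(G')=O_{\rm p}(N^{-1/4}+\lambda)$, which is $o_{\rm p}\{(\log p)^{-1/2}\}$. □

The next proof follows the scheme of Cai et al. (2013), which combines a moment calculation with Gaussian approximation.

**Lemma A.5.** *Assume (C1). Let $u_1,\dots,u_{q'}$ be deterministic, with $\|u_j\|=1$ and $\|u_j\|_\infty\le2B$. Put $V_j=n^{-1/2}\sum_iu_{ji}(G_i'-\gamma)$ and $x_p=(4\log p-\log\log p+y)^{1/2}$.*

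*(a) Uniformly in $j$, $\mathrm{pr}(|V_j|>x_p)=\{\Lambda(y)+o(1)\}/q$.*

*(b) Suppose that $q'/q\to1$ and $|\langle u_j,u_l\rangle|\le\rho:=1-1/(8B^2)$ for $j\ne l$. Join $j$ and $l$ when $|\langle u_j,u_l\rangle|>2\eta$. If all degrees are at most $d_p\ge1$, where $B^2\log(d_p\log p)=o(\log p)$, then $\mathrm{pr}(\max_j|V_j|\le x_p)\to\exp\{-\Lambda(y)\}$.*

*Proof.* We use the bounded case of Theorem 1.1 of Zaitsev (1987). Let $V$ be a sum of independent mean-zero vectors in $\mathbb R^k$, each of length at most $\tau$. Let $Y$ be Gaussian with the same mean and covariance. For every Borel set $A$ and its $\delta$-neighborhood $A^\delta$,
$$
\mathrm{pr}(V\in A)\le\mathrm{pr}(Y\in A^\delta)+C_k\exp\{-\delta/(C_k\tau)\},
$$
and the same holds with $V$ and $Y$ exchanged.

Fix $k$ and apply this to any $k$ of the $V_j$, whose covariances are $\langle u_j,u_l\rangle$. We may take $\tau=O(BN^{-1/2})$ and $\delta=(B\lambda)^{1/2}$. By (C1), $\delta x_p\to0$ and $\delta/(\tau\log p)\to\infty$. The error is thus smaller than every fixed power of $1/p$. It suffices to study the Gaussian events $\{\min_{l\le k}|Y_l|>x\}$ for $x=x_p\pm\delta$. The normal tail expansion now gives (a).

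For (b), first consider a $k$-tuple containing no edge of the graph. Its covariance eigenvalues lie in $[1-2k\eta,1+2k\eta]$. Up to factors $1+o(1)$, its density lies between the two isotropic normal densities with these variances. Since $\eta x^2\to0$, the event has probability $\{1+o(1)\}\{\Lambda(y)/q\}^k$. There are $\{1-o(1)\}q^k$ such ordered tuples.

Next consider tuples whose induced graph has $j<k$ components. There are at most $C_kq^jd_p^k$ of them. Choose two variables $Y_1,Y_2$ from one component and one variable from each other component. On the event in question, one of the $2^{j+1}$ forms
$$
(\pm Y_1\pm Y_2)/(1+\rho)\pm Y_3\pm\dots\pm Y_{j+1}
$$
is at least $\omega x$, where $\omega=2/(1+\rho)+j-1\ge j+1/(16B^2)$. Each form has variance at most $\omega+2k^2\eta$. The event therefore has probability at most $C\exp(-\omega x^2/2)\le C(\log p)^kq^{-\omega}$. These tuples contribute at most
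$$
C(d_p\log p)^kq^{-1/(16B^2)}\to0.
$$
Thus the $k$th factorial moment of $\sum_jI(|V_j|>x_p)$ tends to $\Lambda(y)^k$ for every $k$. The count converges to a Poisson variable with mean $\Lambda(y)$. □

The last lemma holds under any alternative. Let $g_i$ be the value of $\gamma P_1/\{\gamma P_1+(1-\gamma)P_2\}$ at $Z^{(i)}$.

**Lemma A.6.** *If $v$ is a function of the pooled sample and $\|v\|_\infty\le B$, then $\mathbb E\{\sum_iv_i(G_i-g_i)\}^2\le CB^2N$.*

*Proof.* Consider the auxiliary model with independent Bernoulli$(\gamma)$ labels, in which $Z^{(i)}$ is drawn from the population indicated by $G_i$. Our model is obtained by conditioning on $\sum_iG_i=n_1$, an event of probability at least $cN^{-1/2}$.

In the auxiliary model, given $Z$, the $G_i$ are independent Bernoulli$(g_i)$. Write $\mathbb E'$ for this conditional expectation. Put $R_v=\sum_iv_i(G_i-g_i)$, $\varsigma_i=g_i(1-g_i)$ and $V=\sum_i\varsigma_i$. For $|u|\le\pi$,
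$$
|\mathbb E'\exp(\mathrm iuG_i)|\le\exp(-2\varsigma_iu^2/\pi^2),\qquad
|\mathbb E'\{(G_i-g_i)\exp(\mathrm iuG_i)\}|\le\varsigma_i|u|.
$$
Expanding the square and using independence gives
$$
\Big|\mathbb E'\Big\{R_v^2\exp\Big(\mathrm iu\sum_iG_i\Big)\Big\}\Big|\le CB^2(V+V^2u^2)\exp(-2Vu^2/\pi^2).
$$
By Fourier inversion, $\mathbb E'\{R_v^2I(\sum_iG_i=n_1)\}\le CB^2V^{1/2}\le CB^2N^{1/2}$. Average over $Z$ and divide by the probability of the conditioning event. □

### A.2 Global Testing

**Proof of Theorem 2.1.** Condition on the pooled and pilot data, so that all weights are deterministic.

*Step 1: the second term vanishes.* For $v\in\mathcal V$, center $v$ and divide by the denominator in (6). The resulting $u$ satisfies $\|u\|+\lambda^{1/2}\|u\|_\infty/2\le1$ and $T(v)=|n^{-1/2}\sum_iu_iG_i|$.

Let $t_p=2\log p+\frac14\log\log p$. By Bernstein's inequality, except with probability $2\exp(-t_p)$,
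$$
\Big|n^{-1/2}\sum_iu_iG_i'\Big|\le(2t_p)^{1/2}\|u\|+t_pn^{-1/2}\|u\|_\infty\le(2t_p)^{1/2}.
$$
The last inequality holds for large $N$ because $\lambda\to0$. Since $|\mathcal V|\le2p^2$, a union bound and Lemma A.4 give $U\le2t_p+o_{\rm p}(1)$. Hence $M_{n,p}=\max_eW_e^2$ with probability tending to one.

*Step 2: part (b).* Every nonzero $v_e$ satisfies $\|v_e\|\ge\langle v_e,Z_e\rangle\ge1/2$ for large $N$. Lemma A.5(a) therefore applies to $u_e=v_e/\|v_e\|$. A union bound and Lemma A.4 give
$$
\limsup\mathrm{pr}(\Psi_\alpha=1)\le\Lambda(y_\alpha)=-\log(1-\alpha).
$$

*Step 3: few pairs are appreciably correlated.* Assume (C2) and (C3), and work on the event of Lemma A.3. For $e\in\mathcal A_0$, compare $v_e$ with $\tilde\phi_e$ in (5):
$$
\sum_{f<e}(|\langle v_e,v_f\rangle|-\eta)_+\le\frac{B^2}\kappa+\sum_{f<e}(|\langle\tilde\phi_e,v_f\rangle|-\eta)_+.
$$
Sum over $e\in\mathcal A_0$, and exchange the order of summation on the right. For each $f$, Lemma A.3(b) with $u=v_f$ leaves at most $m$ nonzero terms, each at most $B^2$. Thus
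$$
\sum_{e\in\mathcal A_0}\sum_{f<e}(|\langle v_e,v_f\rangle|-\eta)_+\le qB^2(\kappa^{-1}+m). \tag{14}
$$
Join $e,f\in\mathcal A_0$ if $|\langle u_e,u_f\rangle|>2\eta$. Since $\|v_e\|\ge1-5B\lambda$, each edge of this graph contributes at least $\eta/2$ to (14) for large $N$.

Put $d_p=B^2(\kappa^{-1}+m)\log p/\eta$. At most $4q/\log p$ vertices have degree above $d_p$. Delete them and call the remaining set $\mathcal A_1$. By (C2), $|\mathcal A_1|/q\to1$. Also $\log d_p=O\{\log(K\log p)\}$, so (C3) gives the degree condition of Lemma A.5.

*Step 4: no pair is nearly collinear.* For distinct $e,f\in\mathcal A_0$, let $\beta=\langle v_e,v_f\rangle/\|v_f\|^2$, so that $|\beta|\le2B$. By (4),
$$
\|v_e-\beta v_f\|\ge\langle v_e-\beta v_f,Z_e\rangle\ge1-5B\lambda-10B^2\lambda\ge1/2.
$$
Since $\|v_e\|\le B$, we obtain $1-\langle u_e,u_f\rangle^2\ge1/(4B^2)$, and so $|\langle u_e,u_f\rangle|\le1-1/(8B^2)$.

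Lemma A.5(b) now gives the Gumbel limit for the maximum over $\mathcal A_1$ with labels $G'$. By Lemma A.5(a), the other $o(q)$ pairs produce an exceedance with probability $o(1)$. Lemma A.4 transfers the limit to $G$. This holds along every sequence of data in the event of Lemma A.3, so (7) holds unconditionally. □

**Proof of Corollary 2.1.** In case (i), let $\theta_r$ be row $r$ without its diagonal entry. Then $\theta_r^TQ_r\theta_r=\mathbb E[h_r^2\operatorname{sech}^2h_r]\le1$, so $K$ is bounded.

In case (ii), let $L$ bound the spectral norm. Then $K\le1+L^2$, $|\theta_e|\le L$ and $\sum_rh_r^2\le L^2p$. By (11), the average of $\log(1/F_e)$ over pairs is at most $10L$. The fraction of pairs with $F_e<8/B$ is therefore at most $10L/\log(B/8)\to0$.

In case (iii), use $K\le N$. Conditions (C1)–(C3) thus hold in each case. □

For the next two proofs it suffices to find a fixed $\epsilon'>0$ such that $\max_{v\in\mathcal V}T(v)\ge(2+\epsilon')(\log p)^{1/2}$ with probability tending to one. By passing to subsequences, we may treat the cases below separately. Put
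$$
\sigma_e^2=(1-\gamma)/F_{e,1}+\gamma/F_{e,2}.
$$
Then $n^{1/2}|\Delta_e|=\sigma_eD_e$, and $1\le\sigma_e^2\le1/c^*$ at the pair under consideration.

**Proof of Theorem 2.2.** If $|\mathbb E_1X_f-\mathbb E_2X_f|\ge3(\log p/n)^{1/2}$ for some $f$, then $T(Z_f)\ge\{3-o_{\rm p}(1)\}(\log p)^{1/2}$, and we are done. Otherwise, with $R=\|\Delta\|_1$,
$$
J=\sum_f\Delta_f(\mathbb E_1X_f-\mathbb E_2X_f)\le C\lambda R. \tag{15}
$$

*The norm of the weights.* Let $\bar F=\gamma F_{e,1}+(1-\gamma)F_{e,2}$. Assign the value $\psi_{e,k}(Z^{(i)})/\bar F$ to each observation from sample $k$. These values have mean zero and are bounded by $B/2$. The resulting vector has expected inner product $I(f=e)$ with $Z_f$, and expected squared norm $1/\bar F$. As in Lemma A.3(a), its centered version belongs to $\mathcal C_e$ with probability tending to one. Hoeffding's inequality then gives $\|v_e^\circ\|^2\le1/\bar F+o_{\rm p}(1)$.

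Both $1/\bar F$ and $\sigma_e^2$ lie between $1/F_{e,1}$ and $1/F_{e,2}$. By (11) and (15), they differ by $O\{(\lambda R)^{1/2}\}$. Hence
$$
\|v_e^\circ\|+\lambda^{1/2}\|v_e^\circ\|_\infty\le\sigma_e\{1+o_{\rm p}(1+R)\}. \tag{16}
$$

*The contrast.* Let $\ell=\log(P_1/P_2)$ and $\chi=\min(\ell^2,|\ell|)$. The number $g_i$ is the logistic function evaluated at $\log\{\gamma/(1-\gamma)\}+\ell(Z^{(i)})$. Therefore
$$
|g_i-\gamma-\gamma(1-\gamma)\ell(Z^{(i)})|\le\chi(Z^{(i)}). \tag{17}
$$
Since $J=\sum_x(P_1+P_2)\,\ell\tanh(\ell/2)$, we have $\mathbb E_1\chi+\mathbb E_2\chi\le3J$. Also $\chi\le|\ell|\le2R$. The pooled average of $\chi$ thus has mean at most $3J$ and variance at most $6RJ/N$. By (15) and $N\lambda\to\infty$, it is at most $C\lambda R$ with probability tending to one.

Up to an additive constant, $\ell(x)=\sum_f\Delta_fx_f$. Every $v\in\mathcal C_e$ therefore satisfies
$$
\Big|N^{-1}\sum_iv_i\ell(Z^{(i)})-\Delta_e\Big|\le5B\lambda R.
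$$
Write $G_i-\gamma=(G_i-g_i)+(g_i-\gamma)$. Lemma A.6 controls the first part, and (17) controls the second. With probability tending to one,
$$
n^{1/2}|\Gamma(v_e^\circ)-\Delta_e|\le C_1BR(\log p)^{1/2}+O_{\rm p}(B), \tag{18}
$$
where $C_1$ depends only on the bounds for $n_1/n_2$.

Take $C=C_1+1$ in (8), and recall that $B^2=o(\log p)$. By (16) and (18), with probability tending to one,
$$
\frac{T(v_e^\circ)}{(\log p)^{1/2}}\ge\frac{2+\epsilon/2+R}{1+o_{\rm p}(1+R)}\ge2+\epsilon/4.
$$

For the last assertion, note that $R\le\|\Delta\|_0(c^*n)^{-1/2}\max_eD_e$. Thus $BR(\log p)^{1/2}=o(\max_eD_e)$, and (8) holds at a maximizing pair with $\epsilon/2$ in place of $\epsilon$. □

**Proof of Theorem 2.3.** Choose a deterministic $\delta$ with $\lambda^{2/3}\le\delta=o(\lambda^{1/2})$ such that the left side of (9) is at most $\delta^2$ with probability tending to one. Condition on such pilot data. Let $e=(r,t)$ be the given pair, and identify functions with their evaluations on the pooled sample. For a fixed function $g$, put $|g|_*^2=\mathbb E_1g^2+\mathbb E_2g^2$. Then
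$$
\Gamma(g)=(\mathbb E_1-\mathbb E_2)g+O_{\rm p}(|g|_*N^{-1/2}),\qquad\|g\|=O_{\rm p}(|g|_*). \tag{19}
$$

*Case 1: $H=|\hat m_{j,1}-\hat m_{j,2}|_*\ge8\delta$ for some $j\in\{r,t\}$.* Conditioning on $X_{-j}$ and applying Cauchy–Schwarz gives
$$
(\mathbb E_1-\mathbb E_2)\xi_j\ge H^2/2-2\delta H\ge H^2/4.
$$
Also $|\xi_j|_*\le2H$ and $|\xi_j|\le4$. Since $H^2/(\lambda H+\lambda^{3/2})\to\infty$, (19) gives $T(\xi_j)/(\log p)^{1/2}\to\infty$ in probability.

*Case 2: $|(\mathbb E_1-\mathbb E_2)\hat\psi_e^2|\ge\delta$.* Since $\hat\psi_e^2\le16$ and $\delta/\lambda\to\infty$, the same conclusion holds for $T(\hat\psi_e^2)$.

*Case 3: neither of the above.* Now $\mathbb E_k(\hat m_{j,2}-m_{j,k})^2\le81\delta^2$ for $j\in\{r,t\}$ and both $k$. Fix $k$, and drop it from the true parameters. Write $\theta=\theta_e$, $\hat\theta=\hat\theta_{rt,2}$ and $\tau=\theta-\hat\theta$. Let $\hat\mu,\hat\nu$ be the estimates used in $\hat\psi_e$.

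By (12), the set of $z$ with $w_e(z)/P(z)\ge c^*/2$ has probability at least $c^*/2$. On this set, all four conditional cell probabilities are at least $c^*/32$. Their odds ratio is $\exp(4\theta)$, so $\theta$ is bounded. The mean $m_r$ is also bounded away from $\pm1$ there. Some $z$ in this set has $|\hat m_{r,2}-m_r|\le C\delta$ for both values of $x_t$. Applying $\operatorname{artanh}$ and subtracting gives $|\tau|\le C\delta$.

The identity $\mu=(m_r-x_t\tanh\theta)/(1-m_rx_t\tanh\theta)$ is Lipschitz in $(m_r,\theta)$ for bounded $\theta$, and it also holds for the estimates. Hence $\mathbb E(\hat\mu-\mu)^2\le C\delta^2$. The same argument at node $t$ gives $\mathbb E(\hat\nu-\nu)^2\le C\delta^2$.

Summation against
$$
P(a,b\mid z)=\frac{(1+a\mu)(1+b\nu)\exp(\theta ab)}{4(\cosh\theta+\mu\nu\sinh\theta)}
$$
gives
$$
\mathbb E(\hat\psi_e\mid z)=\frac{(\mu-\hat\mu)(\nu-\hat\nu)\cosh\tau+(1-\mu\hat\mu)(1-\nu\hat\nu)\sinh\tau}{(\cosh\theta+\mu\nu\sinh\theta)(\cosh\hat\theta-\hat\mu\hat\nu\sinh\hat\theta)}.
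$$
The denominator is bounded away from zero. When the estimates equal the true values, the coefficient of $\sinh\tau$ is $\mathbb E(\psi_eX_e\mid z)$, whose mean is $F_e$. This coefficient and the second expression in (3) are Lipschitz in the estimates. Restoring $k$, we obtain
$$
\mathbb E_k\hat\psi_e=F_{e,k}(\theta_{e,k}-\hat\theta)+O(\delta^2),\qquad\mathbb E_k\hat\psi_e^2=F_{e,k}+O(\delta).
$$
Since Case 2 fails, $F_{e,1}-F_{e,2}=O(\delta)$. It follows that
$$
(\mathbb E_1-\mathbb E_2)\hat\psi_e=F_{e,1}\Delta_e+O(\delta^2),\quad\|\hat\psi_e\|^2=F_{e,1}+o_{\rm p}(1),\quad\sigma_e^2=1/F_{e,1}+o(1).
$$
As $n^{1/2}\delta^2=o\{(\log p)^{1/2}\}$, (19) yields $T(\hat\psi_e)\ge\{1-o_{\rm p}(1)\}D_e$. □

**Proof of Theorem 2.4.** We combine a truncated second moment argument, as in Ingster and Suslina (2003), with hidden common neighbors, a device used for Gaussian models by Ren et al. (2015).

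Put $\tau=c(\log p/n)^{1/2}$ and $\beta=\lambda/4$. The alternatives are indexed by a pair $e=(r,t)$ and a set $S$ of $s$ other vertices. Their nonzero parameters are
$$
\theta_{e,1}=-(1-\gamma)\tau-\frac s2\log\cosh(2\beta),\qquad
\theta_{rj,1}=\theta_{tj,1}=\beta\ \ (j\in S),\qquad\theta_{e,2}=\gamma\tau.
$$
We have $\cosh\{\beta(x_r+x_t)\}=\{\cosh(2\beta)\}^{(1+x_e)/2}$. Summing out $S$ thus shows that $(X_r,X_t)$ has coupling $-(1-\gamma)\tau$ under $P_1$. Given this pair, the $X_j$ with $j\in S$ are independent with mean $\tanh\{\beta(X_r+X_t)\}$.

In both models, every local field has expected absolute value $O(\tau+s\beta^2+\beta s^{1/2})=o(1)$. By (11), $\min_{f,k}F_{f,k}\to1$. Also $|\Delta_e|=\tau+\{1+o(1)\}s\beta^2$. The stated properties of $\mathcal N$ follow.

Let $\Pi_0$ be the joint law of the samples when both matrices vanish. Let $\Pi_e$ be their joint law under the construction with $s=0$. Relative to $\Pi_e$, the alternative $(e,S)$ has likelihood ratio
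$$
L_S=\prod_{i=1}^{n_1}\prod_{j\in S}\big[1+X_j^{(i)}\tanh\{\beta(X_r^{(i)}+X_t^{(i)})\}\big],
$$
where the $X^{(i)}$ form the first sample. Hence $\mathbb E_{\Pi_e}[L_SL_{S'}]\le(1+4\beta^2)^{n_1|S\cap S'|}\le p^{|S\cap S'|/4}$.

For independent uniform $S$ and $S'$, the overlap is hypergeometric. Its moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). The average of $L_S$ over $S$ therefore has second moment at most
$$
\{1+sp^{1/4}/(p-2)\}^s\to1.
$$
So the mixture over $S$ is within $o(1)$ of $\Pi_e$ in total variation, uniformly in $e$.

It remains to average over $e$. Let $L_e=d\Pi_e/d\Pi_0$. Under $\Pi_0$ these variables are identically distributed and pairwise independent, because $X_e$ and $X_f$ are independent for $e\ne f$.

We have $\theta\tanh\theta-\log\cosh\theta\le\theta^2/2$ and $n_1(1-\gamma)^2+n_2\gamma^2=n$. Under $\Pi_e$, the variable $\log L_e$ thus has mean at most $(c^2/2)\log p$ and variance at most $c^2\log p$. Since $c<2$, Chebyshev's inequality gives $\Pi_e(L_e>q/\log p)\to0$.

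Under $\Pi_0$, the truncated average $q^{-1}\sum_eL_eI(L_e\le q/\log p)$ consequently has mean $1-o(1)$ and variance at most $1/\log p$. The discarded part has mean $o(1)$. Hence $q^{-1}\sum_eL_e\to1$ in $L^1(\Pi_0)$.

The uniform mixture over $\mathcal N$ is therefore within $o(1)$ of $\Pi_0$ in total variation. The average power of any test over $\mathcal N$ exceeds its size at $\Pi_0$ by at most $o(1)$. □
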